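# Noise Symmetry Decides the Worst-Case Learning Rate of Regularized Regression in Uniformly Convex and Uniformly Smooth Non-Donsker RKBSs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case learning rate of optimally tuned regularized least squares, with bounded responses, over reproducing kernel Banach spaces (RKBSs) that have a bounded kernel, are $q$-uniformly convex and $p$-uniformly smooth, and have complexity exponent $s$, where $1<p\le2<s\le q$. For regression functions in a fixed ball, the squared error has order $m^{-1/s}$ for every bounded, centered noise law that is not symmetric. For every nondegenerate bounded symmetric law it has the strictly smaller order $m^{-\theta}$, where $1/\theta=s-\frac{q'}{p'}\cdot\frac{s-2}{2}$ and primes denote conjugate exponents. One space on $[0,1]$ attains both rates. In that space, adding independent noise to the responses can improve the rate by a power of $m$. The results extend to polynomially decaying $K$-functionals.

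## 1. Introduction

Let $\mathcal B$ be an RKBS on a compact metric space $X$. Let $z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. Sheng and Ye [1] bounded the error of the scheme

$$f_{z,\lambda}=\arg\min_{f\in\mathcal B}\Big(\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\frac\lambda q\|f\|_{\mathcal B}^q\Big)\tag{1}$$

for $q$-uniformly convex $\mathcal B$, in terms of a complexity exponent $s$ and a $K$-functional. Further upper bounds for regularization in RKBSs appear in [2–4]. We ask how far such bounds can be improved.

Suppose that $f_\rho\in\mathcal B$. For $s<2$, penalized least squares attains the minimax rate $m^{-2/(2+s)}$ for the squared error [5]. In the non-Donsker range $s>2$, other methods still attain this rate [6]. The best general bound that we know for least squares in that range is the Birgé–Massart rate $m^{-1/s}$ [7, 8], although special classes do better [9].

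We show that, for bounded responses and $2<s\le q$, uniform smoothness and symmetric noise together always give a faster rate than $m^{-1/s}$, and we find its exact worst-case exponent. We also show that every asymmetry of the noise law brings the worst case back to $m^{-1/s}$.

The closest earlier ideas are the following. Kur, Putterman and Rakhlin [10] showed, under mild assumptions, that suboptimality of least squares over a convex class comes from bias and not from variance. Our sample error bound is in that spirit. Kur and Bizeul [11] use 2-uniform convexity to study minimum norm interpolation. Aolaritei et al. [12] obtain lower bounds on $\ell_p$ balls because fitting the noise shrinks the signal, and a similar effect enters one of our constructions. Symmetry is known to help Huber regression under heavy tails [13], but our noise is bounded and our loss is quadratic.

Section 2 states the results. Section 3 proves two robustness estimates, Section 4 bounds the fit to pure noise, and Section 5 derives the rates. Section 6 contains the lower bounds.

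We write $\|f\|=\|f\|_{\mathcal B}$, $\|f\|_\rho=\|f\|_{L^2(\rho_X)}$, $\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$ and $\|f\|_m^2=\langle f,f\rangle_m$. Also $r'=r/(r-1)$ and $u^{\langle r\rangle}=\operatorname{sgn}(u)|u|^r$. Positive constants $c,C$ may change from line to line and never depend on $m$.

## 2. Notions and Results

### 2.1. The RKBSs

We use RKBSs in the sense of [1, 14], separable and consisting of continuous functions. The kernel is assumed bounded, so that $\|f\|_\infty\le k\|f\|$. Let $\mathcal B_r$ be the closed ball of radius $r$. We say that $\mathcal B$ has *complexity exponent* $s$ if its covering numbers satisfy

$$\log\mathcal N(\mathcal B_r,\eta,\|\cdot\|_m)\le c_s(r/\eta)^s\tag{2}$$

for all $r,\eta>0$, all $m$ and all $x_1,\dots,x_m$. The corresponding uniform norm condition of [1] implies (2). The $K$-functional is

$$D_q(f,t)=\inf_{h\in\mathcal B}\big(\|h-f\|_\rho^2+t\|h\|^q\big).$$

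Put $\xi_i=y_i-f_\rho(x_i)$. The noise is *symmetric* if the conditional law of $y-f_\rho(x)$ given $x$ is symmetric about zero for almost every $x$.

### 2.2. Uniform Convexity and Uniform Smoothness

We assume that the modulus of convexity of $\mathcal B$ is at least $c\varepsilon^q$ and that its modulus of smoothness is at most $Ct^p$, where $1<p\le2<q$. Let $j_q$ be the derivative of $\Omega(f)=\|f\|^q/q$, and put

$$\Delta(f,g)=\Omega(f)-\Omega(g)-\langle f-g,j_q(g)\rangle .$$

Then

$$c_q\|h\|^q\le\Delta(g+h,g)\le C(\|g\|+\|h\|)^{q-p}\|h\|^p.\tag{3}$$

The left inequality is Xu's [15], as used in [1]. The right one is immediate if $\|h\|\ge\|g\|$. Otherwise normalize $\|g\|=1$ and write $\|g\pm h\|=1+a_\pm$, so that $|a_\pm|\le\|h\|$ and $a_++a_-\le C\|h\|^p$. Now add $\Delta(g-h,g)\ge0$ and use $(1+a)^q\le1+qa+Ca^2$ for $|a|\le1$.

The next lemma shows that assuming $s\le q$ loses nothing. Bounds of this kind are known [16, 17]. We include a proof based on the online learning idea of [16].

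**Lemma 1.** *Under these assumptions, (2) holds with $s=q$.*

*Proof.* Let $0<\eta\le1$ and $n=\lceil\eta^{-q}\rceil$. Draw $u_1,\dots,u_n$ independently and uniformly from $x_1,\dots,x_m$. Given $f\in\mathcal B_1$, put $g_0=0$. Let $i_t$ be $(f-g_{t-1})(u_t)/\eta$ rounded toward zero, and let $g_t$ minimize $\Delta(g,g_{t-1})-\tau i_tg(u_t)$. By stationarity, (3), Young's inequality and $|i_t|^{q'}\le i_t^2$,

$$\Delta(f,g_{t-1})-\Delta(f,g_t)=\Delta(g_t,g_{t-1})+\tau i_t(f-g_t)(u_t)\ge(\tau\eta-C\tau^{q'})i_t^2 .$$

Taking $\tau=c\eta^{q-1}$ with $c$ small gives $\sum i_t^2\le Cn$. Since $g_{t-1}$ is independent of $u_t$,

$$\mathbb E\sum_t\|f-g_{t-1}\|_m^2\le\eta^2\,\mathbb E\sum_t(|i_t|+1)^2\le Cn\eta^2 .$$

So the average of $g_0,\dots,g_{n-1}$ is within $C'\eta$ of $f$ with probability at least $1/2$. Given $(u_t)$, this average is determined by $(i_t)$, which has at most $e^{Cn}$ possible values. Hence every $3C'\eta$-separated subset of $\mathcal B_1$ has at most $2e^{Cn}$ elements. $\square$

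### 2.3. Main Results

Fix $1<p\le2<s\le q<\infty$ and $0<\beta\le1$. Define

$$\frac1{\theta_0}=s+\frac{s(1-\beta)}{q\beta},\qquad \frac1{\theta_1}=\frac1{\theta_0}-\frac{q'}{p'}\cdot\frac{s-2}2,\tag{4}$$

and put $\gamma_0=2$ and $\gamma_1=2-q'(1-2/s)\in(1,2)$. For $(\theta,\gamma)$ equal to $(\theta_0,\gamma_0)$ or $(\theta_1,\gamma_1)$, set

$$\epsilon=m^{-\theta/2},\quad H=\epsilon^{-2(1-\beta)/(q\beta)},\quad R=m^{1/s}\epsilon^\gamma,\quad\lambda_m=m^{-1/s}R^{1-q}.\tag{5}$$

Substitution gives

$$1\le H=m^{1/s}\epsilon^{2/p+\gamma/p'}\le R\le m^{1/s}\epsilon,\qquad\lambda_mR^{q-p}H^p=\epsilon^2,\tag{6}$$

and, for $(\theta_1,\gamma_1)$,

$$\lambda_m(m\epsilon^2)^{q/s}=\epsilon^{2-q}.\tag{7}$$

**Theorem 2.** *Let $\mathcal B$ be a $q$-uniformly convex, $p$-uniformly smooth RKBS with bounded kernel and complexity exponent $s$. Suppose that $|y|\le M$ and $D_q(f_\rho,t)\le At^\beta$ for all $t>0$. Take $(\theta,\gamma)=(\theta_0,\gamma_0)$ or, if the noise is symmetric, $(\theta,\gamma)=(\theta_1,\gamma_1)$. Then, with probability at least $1-C\exp(-cm^{1-2/s})$,*

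$$\|f_{z,\lambda_m}-f_\rho\|_\rho^2\le Cm^{-\theta}.$$

*The constants depend only on $\mathcal B,p,q,s,\beta,A,M$.*

A *noise law* is a compactly supported probability measure $\nu\ne\delta_0$ on $\mathbb R$ with mean zero. Put $\theta(\nu)=\theta_1$ if $\nu$ is symmetric, and $\theta(\nu)=\theta_0$ otherwise.

**Theorem 3.** *There are an RKBS $\mathcal B$ on $[0,1]$ satisfying the hypotheses of Theorem 2 and a function $f^*$ such that the following holds for every noise law $\nu$, with some $c=c(\nu)>0$. In both parts $y=f_\rho(x)+\xi$, where $\xi\sim\nu$ is independent of $x$, $\|f_\rho\|_\infty\le1$, and $D_q(f_\rho,t)\le t^\beta$ for all $t>0$.*

*(i) For each $m$ one can choose $\rho_X$ and $f_\rho$ so that, with probability tending to one,*

$$\inf_{\lambda>0}\|f_{z,\lambda}-f_\rho\|_\rho^2\ge c\,m^{-\theta(\nu)}.$$

*(ii) If $\rho_X$ is Lebesgue measure and $f_\rho=f^*$, then, with probability tending to one,*

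$$\inf_{\lambda>0}\|f_{z,\lambda}-f^*\|_\rho^2\ge c\,m^{-\theta(\nu)}(\log m)^{-6}.$$

*If $s<q$, then (2) holds in the uniform norm and $x\mapsto K(\cdot,x)$ is norm continuous, as required in [1].*

The infimum is taken after the sample is drawn, so every data-dependent choice of $\lambda$ is covered. If $\xi$ and $\xi'$ are independent with law $\nu$, then $\xi-\xi'$ is symmetric. The two theorems therefore give the following.

**Corollary 4.** *In the setting of Theorem 3(ii), let $\nu$ be known and not symmetric. Replace $y_i$ by $y_i-\xi_i'$, where the $\xi_i'\sim\nu$ are independent of each other and of the data. With probability tending to one, scheme (1) on the noisier data has squared error $O(m^{-\theta_1})$ for a deterministic $\lambda$, whereas on the original data it has squared error at least $cm^{-\theta_0}(\log m)^{-6}$ for every $\lambda$.*

Some remarks follow.

(i) For $\beta=1$,
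$$\frac1{\theta_1}=\Big(1-\frac{q'}{p'}\Big)s+\frac{q'}{p'}\cdot\frac{s+2}2 .$$
Since $0<q'/p'<1$, the exponent $\theta_1$ lies strictly between the Birgé–Massart exponent and the minimax exponent.

(ii) For $\beta=1$, optimizing Theorem 4 of [1] gives the exponent $2/((2+s)(q+1))$ for the squared error. With $p=2$, $s=4$ and $q=6$ this is $1/21$, whereas $\theta_0=1/4$, $\theta_1=5/17$, and the minimax exponent is $1/3$.

(iii) The upper bound with $\theta_0$ is standard and is included for completeness. The new assertions are the upper bound with $\theta_1$ and the lower bounds. For asymmetric laws, the lower bounds hold already in a subspace isometric to $\ell_q$.

(iv) Theorem 2 applies with $p=2$ to the orthogonal series spaces of [1, Example 1] whenever they are isometric to $\ell_q$ with $q>2$ and have a bounded kernel. It also applies to the Sobolev spaces $W_q^r([0,1]^d)$ with integer $r\in(d/q,d/2)$ and $s=d/r$. We do not claim sharpness in these particular spaces.

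(v) In the symmetric case $R/H$ grows like a power of $m$. Thus the estimator is allowed a far larger norm than is needed to approximate $f_\rho$. Smoothness makes the signal cheap to add to such a large function, and symmetry keeps the fitted noise small in $L^2$.

## 3. Robustness

For $v\in\mathbb R^m$, let $g_v$ be the maximizer over $\mathcal B$ of

$$Q_v(f)=2\langle v,f\rangle_m-\|f\|_m^2-\lambda\Omega(f).$$

Then $f_{z,\lambda}=g_y$, and $g_\xi$ is the fit to pure noise. The robustness theorem of [1] compares the empirical solution with the population solution. We compare it with $g_\xi$.

**Theorem 5.** *For every $h\in\mathcal B$,*

$$\|f_{z,\lambda}-g_\xi-f_\rho\|_m^2+\lambda c_q\|f_{z,\lambda}-g_\xi\|^q\le\|h-f_\rho\|_m^2+C\lambda(\|g_\xi\|+\|h\|)^{q-p}\|h\|^p .$$

The second estimate concerns changes of sign. Fix the $x_i$ and the numbers $|\xi_i|\le2M$. For $\sigma\in\mathbb R^m$, write $Q_\sigma$ and $g_\sigma$ for the objects belonging to the vector $(\sigma_i|\xi_i|)_i$. Let $\mathbb P_\sigma$ be the uniform measure on $\{-1,1\}^m$.

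**Theorem 6.** *Let $\ell\ge1$ and $T>0$. Suppose that $E\subset\{-1,1\}^m$ satisfies $\mathbb P_\sigma(E)\ge e^{-2\ell}$, and that $\|g_\sigma\|_m\le T$ on $E$. Then there are $\sigma,\sigma'\in E$ such that $v=(g_\sigma+g_{\sigma'})/2$ satisfies*

$$\|v\|_m^2+\lambda\|v\|^q\le C_0T\sqrt{\ell/m},$$

*where $C_0$ depends only on $M,q,c_q$.*

Both proofs use the following identities.

**Lemma 7.** *For all $v\in\mathbb R^m$ and $f\in\mathcal B$,*

$$2\langle v-g_v,f\rangle_m=\lambda\langle f,j_q(g_v)\rangle,\qquad Q_v(g_v)-Q_v(f)=\|f-g_v\|_m^2+\lambda\Delta(f,g_v).\tag{8}$$

*Proof.* The first identity is stationarity. For the second, expand the square and apply the first to $f-g_v$. $\square$

*Proof of Theorem 5.* We have $Q_y(f)=Q_\xi(f)+2\langle f_\rho,f\rangle_m$. By (8), $f_{z,\lambda}$ therefore minimizes

$$\|f-g_\xi-f_\rho\|_m^2+\lambda\Delta(f,g_\xi).$$

Compare it with $f=g_\xi+h$ and use both sides of (3). $\square$

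*Proof of Theorem 6.* The function $\Phi(\sigma)=\max_{\sigma'\in E}Q_\sigma(g_{\sigma'})$ is convex on $\mathbb R^m$ and has Euclidean Lipschitz constant at most $\Lambda=4MT/\sqrt m$. Talagrand's inequality [18, Corollary 4.10] gives

$$\mathbb P_\sigma\big(|\Phi-\operatorname{med}\Phi|\ge t\big)\le4\exp(-t^2/16\Lambda^2).$$

Take $t=\Lambda\sqrt{80\ell}$. Since $8e^{-5\ell}<e^{-2\ell}$, some $\sigma\in E$ satisfies $|\Phi(\sigma)-\Phi(-\sigma)|\le2t$.

Now $\Phi(\sigma)=Q_\sigma(g_\sigma)$, while $\Phi(-\sigma)=Q_{-\sigma}(g_{\sigma'})=Q_\sigma(-g_{\sigma'})$ for some $\sigma'\in E$. By (8) and (3),

$$\|g_\sigma+g_{\sigma'}\|_m^2+\lambda c_q\|g_\sigma+g_{\sigma'}\|^q\le2t.\qquad\square$$

## 4. Sample Error

**Theorem 8.** *Under the assumptions of Theorem 2, with $\lambda=\lambda_m$, we have*

$$\|g_\xi\|\le CR\quad\text{and}\quad\|g_\xi\|_m\le C\epsilon$$

*with probability at least $1-C\exp(-cm^{1-2/s})$.*

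*Proof.* Since $s>2$, (2) and Dudley's entropy integral, truncated at $m^{-1/s}$, give

$$\mathfrak R_m:=\sup_{x_1,\dots,x_m}\mathbb E_\sigma\sup_{f\in\mathcal B_1}|\langle\sigma,f\rangle_m|\le Cm^{-1/s}.\tag{9}$$

By symmetrization, contraction and the bounded differences inequality, $W=\sup_{f\in\mathcal B_1}\langle\xi,f\rangle_m$ is at most $Cm^{-1/s}$ with the stated probability. Taking $f=g_\xi$ in the first identity of (8) gives

$$2\|g_\xi\|_m^2+\lambda\|g_\xi\|^q=2\langle\xi,g_\xi\rangle_m\le2W\|g_\xi\|.\tag{10}$$

Thus $\|g_\xi\|\le CR$ and $\|g_\xi\|_m^2\le Cm^{-1/s}R=C\epsilon^\gamma$. This proves the theorem for $\gamma=2$.

Now let the noise be symmetric and $\gamma=\gamma_1$. Condition on the $x_i$ and $|\xi_i|$, so that the signs have law $\mathbb P_\sigma$. We alternate Theorem 6 with the covering bound, passing from fine scales to coarse ones. Distances are measured in $\|\cdot\|_m$.

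Fix $T\ge\epsilon$ and let $E_T=\{\sigma:\|g_\sigma\|_m\le T\}$. Define $L$ by $L^{1/s-1/(2q)}=4$, and put

$$\ell_i=L^im\epsilon^2,\qquad V_i=\{v\in\mathcal B:\|v\|_m^2+\lambda\|v\|^q\le C_0T\epsilon L^{i/2}\}.$$

By (6), $\ell_0\ge m^{1-2/s}\ge1$.

*Step 1.* Let $F\subset\mathcal B$ have at most $e^{\ell_i}$ elements, and let $D\ge0$. We claim that

$$\mathbb P_\sigma\big(E_T\cap\{\operatorname{dist}(g_\sigma,F)\le D,\ \operatorname{dist}(g_\sigma,V_i)>2D\}\big)\le e^{-\ell_i}.\tag{11}$$

For $f\in F$, consider the set $E_T\cap\{\|g_\sigma-f\|_m\le D\}$. Those sets that have probability below $e^{-2\ell_i}$ have total probability at most $e^{-\ell_i}$. For each of the others, Theorem 6 provides a midpoint $v\in V_i$ with $\|v-f\|_m\le D$, so $\|g_\sigma-v\|_m\le2D$ on that set. This proves (11).

*Step 2.* By (2), $V_{i+1}$ has an $\eta_i$-net $F_i$ with at most $e^{\ell_i}$ elements, where

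$$\eta_i=C\Big(\frac{T\epsilon L^{(i+1)/2}}\lambda\Big)^{1/q}\ell_i^{-1/s}\le C\epsilon(T/\epsilon)^{1/q}4^{-i}\le C\sqrt{T\epsilon}\,4^{-i}.$$

The middle inequality uses (7).

*Step 3.* Choose $J$ with $\ell_J\ge m$, and let $F_J=\{g_\sigma:\sigma\in\{-1,1\}^m\}$. Put $D_J=0$ and $D_i=2(D_{i+1}+\eta_i)$. Apply (11) for $i=J,J-1,\dots,0$, with $F=F_i$ and $D=D_i/2$. Outside a set of probability $\sum_ie^{-\ell_i}\le2e^{-\ell_0}$, every $\sigma\in E_T$ satisfies

$$\operatorname{dist}(g_\sigma,V_0)\le D_0=\sum_{i<J}2^{i+1}\eta_i\le C\sqrt{T\epsilon}.$$

By the definition of $V_0$, such $\sigma$ satisfy $\|g_\sigma\|_m\le C_1\sqrt{T\epsilon}$, where $C_1\ge1$ does not depend on $T$.

Consequently, for every $T\ge4C_1^2\epsilon$,

$$\mathbb P_\sigma(T/2<\|g_\sigma\|_m\le T)\le2e^{-m\epsilon^2}.$$

The equality in (10) gives $\|g_\sigma\|_m\le2M$. Summing over $O(\log m)$ dyadic values of $T$ completes the proof. $\square$

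## 5. Learning Rates

We use the following case of [19, Theorem 1], with loss $f(x)^2$.

**Lemma 9.** *With probability at least $1-\delta$, every $f\in\mathcal B$ satisfies*

$$\|f\|_\rho^2\le2\|f\|_m^2+C\Big(\mathfrak R_m^2\log^3m+\frac{\log(1/\delta)}m\Big)\|f\|^2 .$$

*Proof of Theorem 2.* The bound on $D_q(f_\rho,\epsilon^{2/\beta})$ provides $h\in\mathcal B$ with $\|h-f_\rho\|_\rho\le C\epsilon$ and $\|h\|\le CH$. Since $\|h-f_\rho\|_\infty\le CH$, Bernstein's inequality gives $\|h-f_\rho\|_m\le C\epsilon$ outside a set of probability $\exp(-cm\epsilon^2/H^2)$. By (6), this probability is at most $\exp(-cm^{1-2/s})$.

Write $f=f_{z,\lambda_m}$. Theorems 5 and 8 and (6) yield

$$\|f-g_\xi-f_\rho\|_m^2+\lambda_mc_q\|f-g_\xi\|^q\le C\epsilon^2+C\lambda_mR^{q-p}H^p\le C\epsilon^2 .$$

Since $\epsilon^2/\lambda_m\le R^q$, it follows that $\|f-h\|_m\le C\epsilon$ and $\|f-h\|\le CR$. Lemma 9 with $\delta=\exp(-m^{1-2/s})$, together with (9), gives

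$$\|f-h\|_\rho^2\le C\epsilon^2+CR^2m^{-2/s}\log^3m=C\epsilon^2+C\epsilon^{2\gamma}\log^3m .$$

As $\gamma>1$, the right side is $O(\epsilon^2)$. The triangle inequality finishes the proof. $\square$

## 6. Lower Bounds

### 6.1. The Space

The *tent* on an interval vanishes outside it, equals one at its midpoint, and is linear on each half. For $j\ge1$, put $N=2^j$ and $\omega_j=1/(3j(j+1))$. Divide $[1/(j+1),1/j]$ into three intervals $I_j^0,I_j^+,I_j^-$ of length $\omega_j$, called *blocks*. We associate a function $f$, with $f(0)=0$, to each pair $(u,w)\in\ell_p\times\ell_q$ as follows.

**The blocks $I=I_j^0$.** Take $\epsilon,H,R,\lambda_N$ from (5) with $m=N$ and $(\theta_1,\gamma_1)$, and let $n=\lceil N\epsilon^2\rceil$. The first third of $I$ carries one tent $\phi_0$. The second carries tents $\phi_l$ on $N$ equal cells, and the last carries tents $\phi_l'$ on $n$ equal cells. On $I$,

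$$f=t\phi_0+\sum_{l=1}^Nb_l\phi_l+\sum_{l=1}^nd_l\phi_l'.$$

The number $Ht/\epsilon$ is a coordinate of $u$. The numbers $N^{1/s-1/q}b_l$ and $n^{1/s-1/q}d_l$ are coordinates of $w$. Put $f_I=\epsilon\phi_0$.

**The blocks $I=I_j^\pm$.** Take $\epsilon,H$ from (5) with $m=N$ and $(\theta_0,\gamma_0)$, so that $H=N^{1/s}\epsilon^2$. The first half of $I$ carries one tent $\phi_0$, and the second carries tents $\phi_l$ on $N$ equal cells. On $I$,

$$f=t\phi_0+\sum_{l=1}^Nb_l\phi_l,\qquad t=\frac1{\epsilon N}\sum_{l=1}^Nb_l .$$

The numbers $N^{1/s-1/q}b_l$ are coordinates of $w$. Let $f_I$ be the function supported in $I$ with all $b_l=\pm\epsilon^2$, so that $t=\pm\epsilon$.

Each coordinate of $u$ and $w$ is used exactly once. Let $\mathcal B$ be the space of all these functions, with norm

$$\|f\|=(\|u\|_p^p+\|w\|_q^p)^{1/p},$$

and put $f^*=\sum_I|I|f_I$.

**Proposition 10.** *The space $\mathcal B$ has the properties stated in Theorem 3. For every $\rho_X$, each $f_I$ and $f^*$ is bounded by one and has $K$-functional at most $t^\beta$ for all $t>0$.*

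*Proof.* For $f\in\mathcal B_1$, every height $t$ satisfies $|t|\le\epsilon/H\le\epsilon$, and $|b_l|,|d_l|\le1$. The heights tend to zero as $j\to\infty$. Hence $f$ is continuous and $k=1$. The space is reflexive. Its dual is realized on $[0,1]$ by using the dual coordinates as heights of disjoint tents. So $\mathcal B$ is an RKBS.

For the moduli we use the lattice argument of [20, §1.f]. Let $M_r(a,b)=(\frac12|a|^r+\frac12|b|^r)^{1/r}$. The scalar two-point inequalities

$$(a^2+(p-1)b^2)^{1/2}\le M_p(a+b,a-b),\qquad M_q(a+b,a-b)\le(a^2+(q-1)b^2)^{1/2}$$

apply to each coordinate. By Minkowski's inequality, the sequence norm is $p$-convex and $q$-concave with constants one. Therefore

$$(\|f\|^q+c\|g\|^q)^{1/q}\le M_p(\|f+g\|,\|f-g\|),$$

$$M_q(\|f+g\|,\|f-g\|)\le(\|f\|^p+C\|g\|^p)^{1/p}.$$

These give $q$-uniform convexity and $p$-uniform smoothness.

For $s=q$, (2) is Lemma 1. Let $s<q$. The heights $b_l,d_l$ are the image of $w$ under a diagonal operator whose weights, in decreasing order, are $O(i^{-\tau})$ with $\tau=1/s-1/q>0$. Such an operator from $\ell_q$ to $\ell_\infty$ has entropy numbers $O(i^{-\tau-1/q})=O(i^{-1/s})$ [21]. Only $O(\log(2/\eta))$ of the heights $t$ can exceed $\eta$, and they add $O(\log^2(2/\eta))$ to the entropy. This proves (2) in the uniform norm. In particular $\mathcal B_1$ is equicontinuous, which is the norm continuity of $x\mapsto K(\cdot,x)$.

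Finally, $\|f_I\|_\infty=\epsilon$ and $\|f_I\|=H$. So, for $t>0$,

$$D_q(f_I,t)\le\min(\epsilon^2,tH^q)\le\epsilon^{2(1-\beta)}(tH^q)^\beta=t^\beta .$$

Choose $h_I\in\{0,f_I\}$ attaining the minimum. Since $\sum|I|=1$, Jensen's inequality with $h=\sum|I|h_I$ gives the same bound for $f^*$. $\square$

### 6.2. The Error on One Block

Let $U_I$ be the uniform distribution on $I$.

**Proposition 11.** *For each noise law $\nu$ there are $a\ge1$, $\eta>0$, $\delta_j\to0$ and $\iota\in\{0,+,-\}$, with $\iota=0$ exactly when $\nu$ is symmetric, such that the following holds.*

*Let $I=I_j^\iota$, $\omega\in\{\omega_j,1\}$ and $aN\le r\le4aN$. Suppose that exactly $r$ sample points lie in $I$, and that they are i.i.d. from $U_I$ with responses $\omega f_I(x_i)+\xi_i$, where the $\xi_i\sim\nu$ are independent of each other and of the points. With probability at least $1-\delta_j$, for all $\lambda>0$ and whatever the remaining data,*

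$$\|f_{z,\lambda}-\omega f_I\|_{L^2(U_I)}\ge\eta\omega\epsilon .\tag{12}$$

For a tent $\phi$ in $I$, write $S(\phi)=\sum_i\xi_i\phi(x_i)$ and $V(\phi)=\sum_i\phi(x_i)^2$. We need two lemmas. Limits are taken as $j\to\infty$, uniformly in $r$.

**Lemma 12.** *Let $I=I_j^0$ and $N\le r\le4N$. Consider either the family of $n_*=N$ tents or the family of $n_*=n$ tents. With probability tending to one, at least $cn_*$ of them satisfy*

$$|S(\phi)|\ge c\sqrt{N/n_*},\qquad V(\phi)\le CN/n_* .$$

*We call these tents good.*

*Proof.* We have $\mathbb ES^2\ge cN/n_*$ and $\mathbb ES^4\le C(N/n_*)^2$. By the Paley–Zygmund inequality,

$$Z=\frac1{n_*}\sum_\phi\min\big(1,\sqrt{n_*/N}\,|S(\phi)|\big)$$

has mean at least $c$. Changing one observation changes $Z$ by at most $C(Nn_*)^{-1/2}$. The Efron–Stein inequality gives $\operatorname{Var}Z\le C/n_*\to0$. Hence a fixed fraction of the tents satisfy the first condition. Since $\sum_\phi V(\phi)\le4N$, at most half of these violate the second when $C$ is large. $\square$

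Put $\alpha=1/(q-1)\in(0,1)$. Let $Y_\tau$ be the sum of a Poisson$(\tau)$ number of independent copies of $U\xi$, where $U$ is uniform on $[0,1]$ and independent of $\xi\sim\nu$. Define $G(\tau)=\mathbb E\,Y_\tau^{\langle\alpha\rangle}$.

**Lemma 13.** *The function $G$ is continuous. If $\nu$ is not symmetric, then $G(\tau)\ne0$ for all large $\tau$.*

*Proof.* We have $y^{\langle\alpha\rangle}=c_\alpha\int_0^\infty\sin(ty)t^{-1-\alpha}dt$ with $c_\alpha>0$. Write $\mathbb Ee^{itU\xi}=1-\chi_1(t)+i\chi_2(t)$. By Fubini's theorem,

$$G(\tau)=c_\alpha\int_0^\infty e^{-\tau\chi_1(t)}\sin(\tau\chi_2(t))\,t^{-1-\alpha}dt,$$

and continuity follows by dominated convergence. Here

$$\chi_1(t)=\mathbb E\Big(1-\frac{\sin t\xi}{t\xi}\Big)\ge c\min(t^2,1),$$

and $\chi_1(t)/t^2\to A_1>0$ as $t\to0$.

A compactly supported law is determined by its moments. So an asymmetric $\nu$ has a first nonzero odd moment, of some order $d\ge3$. Then $\chi_2(t)/t^d\to A_2\ne0$ as $t\to0$, and $|\chi_2(t)|\le Ct^d$.

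The integral over $t\ge1$ is $O(e^{-c\tau})$. On $t\le1$, substitute $t=v/\sqrt\tau$ and use dominated convergence. This gives

$$\tau^{(d-2-\alpha)/2}G(\tau)\longrightarrow c_\alpha A_2\int_0^\infty e^{-A_1v^2}v^{d-1-\alpha}dv\ne0.\qquad\square$$

*Proof of Proposition 11.* For a solution $f=f_{z,\lambda}$ with coordinates $(u,w)$, put

$$B=\|w\|_q,\qquad\mu=\tfrac12m\lambda\|f\|^{q-p},\qquad\kappa=\mu B^{p-q},$$

with $\kappa=0$ if $B=0$. The value of $\lambda$ and the data outside $I$ enter the stationarity equations on $I$ only through these numbers. In each case we fix an event that depends only on the data in $I$, assume that (12) fails for some $\eta\le1/6$, and reach a contradiction when $\eta$ is small and $j$ is large. No constant below depends on $\eta$.

**Symmetric $\nu$.** Take $a=1$ and $\iota=0$. Work on the event that Lemma 12 holds for both families and that $|S(\phi_0)|\le N\omega\epsilon$. Its probability tends to one, because $\mathbb ES(\phi_0)^2\le CN$ and $N\omega_j^2\epsilon^2\to\infty$. The stationarity equations are

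$$S(\phi_0)-V(\phi_0)(t-\omega\epsilon)=\mu(H/\epsilon)^pt^{\langle p-1\rangle},\tag{13}$$

$$S(\phi_l)-V(\phi_l)b_l=\kappa N^{q/s-1}b_l^{\langle q-1\rangle},\tag{14}$$

$$S(\phi_l')-V(\phi_l')d_l=\kappa n^{q/s-1}d_l^{\langle q-1\rangle}.\tag{15}$$

If (12) fails, then

$$(t-\omega\epsilon)^2+\frac1N\sum b_l^2+\frac1n\sum d_l^2\le9\eta^2\omega^2\epsilon^2.\tag{16}$$

First, small bias forces a small multiplier. By (16), $|t-\omega\epsilon|\le\omega\epsilon/2$. So (13) and (6) give

$$\mu\le CN\omega^{2-p}\epsilon^2H^{-p}\le CN\lambda_NR^{q-p}=CN^{1-1/s}R^{1-p}.\tag{17}$$

Second, a small multiplier forces a large norm. We have (16) and $\frac1N\sum|b_l|^q\le B^qN^{-q/s}$. By Markov's inequality, some good tent $\phi_l$ has both $|b_l|\le C\epsilon$ and $|b_l|\le CBN^{-1/s}$. For large $j$, (14) and (17) then imply

$$c\le\kappa N^{q/s-1}|b_l|^{q-1}\le C\mu B^{p-1}N^{1/s-1}\le C(B/R)^{p-1}.$$

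Thus $B\ge cR$, and (17) gives $\kappa\le CN\lambda_N$.

Third, the penalty is now too weak on the $n$ wider tents. Since $N\epsilon^2\le n\le2N\epsilon^2$, (7) gives $\kappa n^{q/s-1}\le C\epsilon^{-q}$. By (16), some good tent $\phi_l'$ has $|d_l|\le C\eta\epsilon$. For this tent, (15) yields

$$c\epsilon^{-1}\le|S(\phi_l')|\le C\epsilon^{-2}\eta\epsilon+C\epsilon^{-q}(\eta\epsilon)^{q-1}=C(\eta+\eta^{q-1})\epsilon^{-1}.$$

This is false for small $\eta$.

**Asymmetric $\nu$.** By Lemma 13, choose $a\ge1$ and $g_0>0$ such that $G$ has constant sign and $|G|\ge g_0$ on $[a/2,2a]$. Suppose that $G>0$ there, and take $\iota=-$. The other case follows by reversing all signs.

Write $S_l=S(\phi_l)$ and $V_l=V(\phi_l)$. For $l\ge1$, $S_l$ is the sum of a Binomial$(r,1/(2N))$ number of copies of $U\xi$. This binomial law is within $a/N$ of Poisson$(r/(2N))$ in total variation, and the second moments of both sums are bounded. Hence

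$$\mathbb ES_l^{\langle\alpha\rangle}=G(r/(2N))+o(1).$$

We have $|y^{\langle\alpha\rangle}-\tilde y^{\langle\alpha\rangle}|\le2|y-\tilde y|^\alpha$. So changing one observation changes $\frac1N\sum_lS_l^{\langle\alpha\rangle}$ by at most $C/N$, and the variance of this average is $O(1/N)$. Also $\mathbb EV_l^2\le C$ for $l\ge1$, $\mathbb ES_0^2\le CN$, and $N\epsilon^2\to\infty$. For each fixed $\eta$, with probability tending to one, we therefore have

$$\frac1N\sum_{l=1}^NS_l^{\langle\alpha\rangle}\ge\frac{g_0}2,\qquad\epsilon\Big(\frac1N\sum_{l=1}^NV_l^2\Big)^{1/2}+\frac{|S_0|}{\epsilon N}\le\eta .\tag{18}$$

Stationarity in $b_l$ reads

$$S_l+\zeta_l=\kappa N^{q/s-1}b_l^{\langle q-1\rangle},\qquad\zeta_l=-V_l(b_l+\omega\epsilon^2)+\frac{S_0-V_0(t+\omega\epsilon)}{\epsilon N}.\tag{19}$$

If (12) fails, then

$$(t+\omega\epsilon)^2+\frac1N\sum_{l=1}^N(b_l+\omega\epsilon^2)^2\le6\eta^2\omega^2\epsilon^2 .$$

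In particular $t<0$. By (18), the Cauchy–Schwarz inequality and $V_0\le4aN$, we also get $\frac1N\sum|\zeta_l|\le13a\eta$. Raise (19) to the signed power $\alpha$ and average over $l$. Using $\frac1N\sum b_l=\epsilon t$ and Jensen's inequality, we obtain

$$(\kappa N^{q/s-1})^\alpha\,\epsilon t=\frac1N\sum_{l=1}^N(S_l+\zeta_l)^{\langle\alpha\rangle}\ge\frac{g_0}2-2(13a\eta)^\alpha .$$

For small $\eta$ the right side is positive, while the left side is not. This is the required contradiction. $\square$

The asymmetric case never uses the blocks $I_j^0$. It therefore remains valid in the subspace obtained by deleting them, which is isometric to $\ell_q$. This justifies Remark (iii).

*Proof of Theorem 3.* Proposition 10 gives the properties of $\mathcal B$ and of the regression functions. Take $a,\eta,\iota$ from Proposition 11, and let $m$ be large. On $I=I_j^\iota$ we have $\epsilon^2=N^{-\theta(\nu)}$.

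For (i), choose $j$ with $aN\le m<2aN$, and take $\rho_X=U_I$ and $f_\rho=f_I$. Proposition 11 with $\omega=1$ bounds the squared error below by $\eta^2N^{-\theta(\nu)}\ge\eta^2m^{-\theta(\nu)}$.

For (ii), the ratio of consecutive terms of the sequence $2^j/\omega_j$ tends to $2$. So we can choose $j$ with $1.2aN\le m\omega_j\le3aN$. With probability tending to one, the number of sample points in $I$ lies in $[aN,4aN]$. Condition on their indices, and apply Proposition 11 with $\omega=\omega_j$. Since $f^*=\omega_jf_I$ on $I$ and $N\le m$,

$$\inf_{\lambda>0}\|f_{z,\lambda}-f^*\|_\rho^2\ge\eta^2\omega_j^3N^{-\theta(\nu)}\ge c\,m^{-\theta(\nu)}(\log m)^{-6}.\qquad\square$$
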